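# Critical Regularization for Weak Limits in Entropic Optimal Transport with Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** González-Sanz and Hundrieser proved Gaussian limits for the empirical entropic transport cost, for expectations under the empirical plan, and for conditional expectations. Their cost is bounded and measurable, and the regularization $\epsilon$ is fixed. We determine how fast $\epsilon$ may decrease with the common size $n$ of the two samples. Consider all costs with values in $[0,1]$, all test functions bounded by one, and all marginals for which the limit variance is at least a given positive constant. The three limits hold uniformly when $\lim\epsilon\log n$ exceeds $2$, $5/2$ and $4$, respectively, and they remain valid with estimated variances. Below these values, and for a small enough variance bound, no estimator satisfies them uniformly. For the plan, the constant $5/2$ comes from a fourth moment inequality for the influence function. It is matched by finite examples whose limit law has a chi-square component.

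## 1. Introduction

Let $\Omega$ be a Polish space and $c:\Omega\times\Omega\to[0,1]$ a Borel function. The entropic transport cost between probability measures $P,Q$ on $\Omega$ is
$$
S_\epsilon(P,Q)=\min_{\pi\in\Pi(P,Q)}\int c\,d\pi+\epsilon\,\mathrm{KL}(\pi\mid P\otimes Q),\qquad 0<\epsilon\le1 .
$$
Write $\pi$ for the minimizer and $\xi$ for its density with respect to $P\otimes Q$, extended to all of $\Omega\times\Omega$ as in Section 2. Given a Borel function $\eta:\Omega\times\Omega\to[-1,1]$ and a point $x_0\in\Omega$, consider
$$
T_1=S_\epsilon(P,Q),\qquad T_2=\int\eta\,d\pi,\qquad T_3=\int\eta(x_0,y)\,\xi(x_0,y)\,dQ(y).
$$
The plug-in estimator $\hat T_j$ replaces $P,Q$ by the empirical measures $P_n,Q_n$ of two independent i.i.d. samples of size $n$.

González-Sanz and Hundrieser (2023, Theorem 1.1) showed that, for fixed $\epsilon$,
$$
\sqrt n\,(\hat T_j-T_j)\xrightarrow{w}\mathcal N(0,\sigma_j^2),\qquad j=1,2,3 .
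$$
Their theorem uses nothing about the cost except a bound. In applications $\epsilon$ is small compared with that bound, so one wants to know how long boundedness alone continues to justify the Gaussian approximation.

Call $(\Omega,c,P,Q,\eta,x_0)$ a *model*, and let $\mathfrak M_j(\epsilon,s)$ be the class of models with $\sigma_j\ge s$ at regularization $\epsilon$. Some lower bound on the variance is needed for uniform normal approximation even of a bounded sample mean. An *estimator* $\tilde T_n$ may use the samples and everything except $P$ and $Q$. We call it *uniformly Gaussian* on a sequence of classes $\mathfrak M_n$ if
$$
\sup_{\mathfrak M_n}\ d_{\mathrm K}\Big(\frac{\sqrt n\,(\tilde T_n-T_j)}{\sigma_j},\ \mathcal N(0,1)\Big)\longrightarrow0, \tag{1.1}
$$
where $d_{\mathrm K}$ is the Kolmogorov distance.

**Theorem 1.1.** *Let $\epsilon_n\in(0,1]$ satisfy $\epsilon_n\log n\to\gamma\in[0,\infty]$. Put*
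$$
\gamma_1=2,\qquad\gamma_2=\tfrac52,\qquad\gamma_3=4 .
$$
*Then the following holds for each $j\in\{1,2,3\}$.*

1. *If $\gamma>\gamma_j$, then $\hat T_j$ is uniformly Gaussian on $\mathfrak M_j(\epsilon_n,s)$ for every $s>0$. This remains true when $\sigma_j$ in (1.1) is replaced by its plug-in estimator $\hat\sigma_j$.*
2. *If $\gamma<\gamma_j$, there is $s>0$ such that no estimator is uniformly Gaussian on $\mathfrak M_j(\epsilon_n,s)$, even if only finite spaces $\Omega$ are admitted.*

For $j=2,3$ the proofs locate the transition more precisely. Assertion 1 needs only $e^{\gamma_j/\epsilon_n}\log^3n=o(n)$, and Assertion 2 needs only $n=o(e^{\gamma_j/\epsilon_n})$. We do not close the logarithmic gap between these conditions.

The three obstructions are different. The cost develops a kink, the plan develops curvature, and the conditional expectation becomes sensitive to points too rare to be sampled. The next theorem describes the second effect and shows what happens when the third is excluded.

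**Theorem 1.2.** *Let $\epsilon_n$ and $\gamma$ be as in Theorem 1.1.*

1. *Suppose $n=o(e^{5/(2\epsilon_n)})$. For every $\lambda>0$ there are finite models, depending on $n$, with $P=Q$ and $\sigma_2^2\to1/32$, such that*
$$
\sqrt n\,(\hat T_2-T_2)/\sigma_2\xrightarrow{w}G_1+\lambda G_2^2
$$
*for independent standard normal variables $G_1,G_2$.*
2. *Restrict $\mathfrak M_3(\epsilon_n,s)$ to models with $\sup_y\xi(x_0,y)\le n^{1/3}$. If $\gamma>3$, then $\hat T_3$ is uniformly Gaussian on this class for every $s>0$. If $\gamma<3$ and $s\le1/2$, no estimator is.*

The positive results rest on two estimates for the error of the empirical potentials. With $\kappa=e^{1/\epsilon}$, this error is at most of order $\kappa/\sqrt n$ in the maximum norm, up to logarithms, and of order $\sqrt{\kappa/n}$ in $L^2$ of the plan. Each linearization remainder pairs a quadratic expression in this error with a fixed function. That function is controlled in $L^p$, with $p=\infty,4,2$ for $j=1,2,3$. Interpolation then gives remainders of order $\kappa^{1+1/p}/n$, which explains the constants $2$, $5/2$ and $3$.

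### 1.1 Summary of consequences

By rescaling, the worst-case sample size for the $j$-th limit with a general bounded cost is $\exp\{(\gamma_j+o(1))\operatorname{osc}(c)/\epsilon\}$. Above it, the confidence intervals of González-Sanz and Hundrieser, with untruncated variance estimators, have uniformly correct asymptotic coverage subject to the variance bound. The case $j=2$ includes the Sinkhorn cost of Cuturi (2013), where $\eta=c$, and each value of a colocalization curve, where $\eta=\mathbf 1\{c\le t\}$. The lower bounds concern the worst test function, and we do not claim sharpness for these particular choices.

The lower bounds persist for metric costs of oscillation at most one between source and target points. Indeed, take two disjoint copies of a finite $\Omega$. Assign distance $1+c(x,y)$ across the copies and distance $1$ to distinct points within a copy. This is a metric, and adding a constant to the cost changes neither the plans nor the estimation errors.

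### 1.2 Related works

For fixed $\epsilon$, weak limits on finite spaces are due to Bigot et al. (2019) and Klatt et al. (2020). Smooth costs were treated by del Barrio et al. (2023), González-Sanz et al. (2022) and Goldfeld et al. (2024). Arenas-Velilla et al. (2026) obtain process limits for bounded continuous costs, also for fixed $\epsilon$.

The closest quantitative work is Rigollet and Stromme (2025). They prove dimension-free rates, with constants exponential in $1/\epsilon$, from strong concavity of the empirical dual problem. Our $L^2$ estimate is a weighted form of their argument. Bias bounds in terms of the variance of $\xi$ appear in Stromme (2023) and González-Sanz, Nutz and Stromme (2026). Leung et al. (2026) find minimax rates jointly in $n$ and $\epsilon$, up to logarithms, for power costs on a cube. Maximum norm estimates are given by Landa (2022) and Duan et al. (2026) for matrix scaling, and by Belomestny (2026) for Lipschitz costs under entropy conditions.

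Decreasing regularization is considered by Klatt et al. (2020) on a fixed finite space and by Mordant (2024) in a Euclidean setting. The kink behind $\gamma_1$ is the one that causes the non-Gaussian limits of Sommerfeld and Munk (2018), and the impossibility argument for it follows Hirano and Porter (2012). Two further tools come from elliptic regularity theory: level set iteration (Stampacchia, 1965) and testing an equation with a power of its solution. To our knowledge, the critical constants for the class of bounded costs have not been determined before.

### 1.3 Notation

We write $(p\oplus q)(x,y)=p(x)+q(y)$ and call such functions *additive*. Throughout,
$$
\kappa=e^{1/\epsilon},\qquad\ell=\log n,\qquad\delta=\kappa\,\ell^{3/2}/\sqrt n .
$$
The letter $C$ denotes a constant independent of $n$, $\epsilon$ and the model. The symbols $O_p$ and $o_p$ refer to an arbitrary sequence of models and regularization parameters. Statements proved along every such sequence hold uniformly.

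## 2. Preliminaries

We use the following standard facts (Nutz, 2021, Theorems 4.2 and 4.7). There are bounded potentials $f,g$ such that $\xi=e^{(f\oplus g-c)/\epsilon}$ satisfies
$$
\int\xi(x,\cdot)\,dQ=\int\xi(\cdot,y)\,dP=1\qquad\text{for all }x,y\in\Omega, \tag{2.1}
$$
and $S_\epsilon(P,Q)=\int f\,dP+\int g\,dQ$. Conversely, a coupling with a density of this form is optimal. By (2.1), $f$ and $g$ have oscillation at most one.

Put $k=e^{-c/\epsilon}\in[1/\kappa,1]$ and write
$$
\xi(x,y)=\frac{a(x)b(y)k(x,y)}Z,\qquad\int a\,dP=\int b\,dQ=1 .
$$
The quantities $Z$, $Z/a(x)$ and $Z/b(y)$ are averages of $k$. Therefore
$$
\frac1\kappa\le Z\le1,\qquad Z\le a,b\le\kappa Z,\qquad\frac{ab}{\kappa Z}\le\xi\le\frac{ab}Z\le\kappa\min(a,b)\le\kappa^2 . \tag{2.2}
$$

Each limit variance has the form $\sigma_j^2=\int u^2dP+\int v^2dQ$, for centered *influence functions* $u,v$. For $j=1$ these are the centered versions of $f,g$. For $j=2,3$ they are determined through $U=u\oplus v$ by
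$$
\begin{aligned}
j=2:&\quad\int r\xi\,dQ=0,\quad\int r\xi\,dP=0,&&r:=\eta-T_2-U,\\
j=3:&\quad\int U\xi\,dQ=0,\quad\int U\xi\,dP=\zeta,&&\zeta:=(\eta(x_0,\cdot)-T_3)\,\xi(x_0,\cdot).
\end{aligned}\tag{2.3}
$$
Here each integral is over one variable, and the identity holds for every value of the other.

Since $\xi\ge\kappa^{-2}$, the form $\int U^2d\pi$ is coercive on centered pairs. Hence (2.3) has a unique centered solution. Eliminating $u$ or $v$ gives the variance formulas of González-Sanz and Hundrieser, up to the factor $2$ caused by their normalization $\sqrt{n/2}$. The estimator $\hat\sigma_j$ is $\sigma_j$ evaluated at $(P_n,Q_n)$.

By (2.1) and (2.2), $\int\xi(x,\cdot)^2dQ\le\kappa^2$, and likewise in the other variable. The Cauchy–Schwarz inequality in (2.3) thus yields
$$
\|u\|_\infty+\|v\|_\infty\le
\begin{cases}4+2\kappa\sigma_j,&j=1,2,\\ 2\sup_y\xi(x_0,y)+2\kappa\sigma_3,&j=3.\end{cases} \tag{2.4}
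$$

The following inequality does not involve $\kappa$. It is the source of the constant $5/2$.

**Lemma 2.1.** *For $j=2$ one has $\int U^4d\pi\le24\sigma_2^2$. In particular, $\|r\|_{L^4(\pi)}\le C(1+\sqrt{\sigma_2})$.*

*Proof.* Let $V(x,y)=u(x)^2-u(x)v(y)+v(y)^2$, so that $U^2/4\le V\le\frac32(u^2\oplus v^2)$. The product $UV=u^3\oplus v^3$ is additive, hence orthogonal to $r$ in $L^2(\pi)$. Consequently,
$$
\int U^2V\,d\pi=\int(\eta-T_2)\,UV\,d\pi\le2\Big(\int U^2V\,d\pi\Big)^{1/2}\Big(\int V\,d\pi\Big)^{1/2}.
$$
It follows that $\int U^4d\pi\le4\int U^2V\,d\pi\le16\int V\,d\pi\le24\sigma_2^2$. ∎

## 3. Weak Limits

### 3.1 Entropic optimal transport potentials

Define the finite measures
$$
\nu_n=\xi\,(P_n\otimes Q_n),\qquad\alpha_n=aP_n,\qquad\beta_n=bQ_n .
$$
The empirical plan is $\pi_n=e^h\nu_n$, where $h=\varphi\oplus\psi$ and $\epsilon h$ is the difference between the empirical and population versions of $f\oplus g$. We normalize by $\int\varphi\,d\alpha_n=0$. Outside Section 4, $\|\cdot\|$ is the norm of $L^2(\nu_n)$. Maximum norms of $\varphi,\psi,h$ are taken over the sample points.

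For a bounded function $F$ on $\Omega\times\Omega$, set
$$
D_1F(x)=\int F\xi(x,\cdot)\,d(Q_n-Q),\qquad D_2F(y)=\int F\xi(\cdot,y)\,d(P_n-P),
$$
$$
N(F)^2=2\kappa Z\Big(\int\frac{(D_1F)^2}a\,dP_n+\int\frac{(D_2F)^2}b\,dQ_n\Big).
$$
Independence of the samples and $\xi\le ab/Z$ give
$$
\mathbb E\,N(F)^2\le\frac{2\kappa}n\int F^2\,(a\oplus b)\,d\pi . \tag{3.1}
$$

**Theorem 3.1.** *Suppose $\delta\to0$. With probability tending to one,*
$$
\|\varphi\|_\infty+\|\psi\|_\infty\le C\delta,\qquad\|h\|\le2N(1), \tag{3.2}
$$
*and all functions $p,q$ with $\int p\,d\alpha_n=0$ satisfy, for every bounded $F$,*
$$
\int p^2dP_n+\int q^2dQ_n\le2\kappa\|p\oplus q\|^2, \tag{3.3}
$$
$$
\int|p\,D_1F|\,dP_n+\int|q\,D_2F|\,dQ_n\le N(F)\,\|p\oplus q\| . \tag{3.4}
$$
*In particular, $\|h\|=O_p(\sqrt{\kappa/n})$.*

The proof is given in Section 5.

### 3.2 Cost, expectation and conditional expectation

Let $\Lambda_j=\int u\,dP_n+\int v\,dQ_n$, with the influence functions of $T_j$.

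**Theorem 3.2.** *If $\delta\to0$, then*
$$
\begin{aligned}
\hat T_1-T_1-\Lambda_1&=O_p(\epsilon\kappa/n),\\
\hat T_2-T_2-\Lambda_2&=O_p\big((1+\sqrt{\sigma_2})\,\kappa^{5/4}\ell^{3/4}/n\big),\\
\hat T_3-T_3-\Lambda_3&=O_p\big(\sigma_3\,\kappa^{3/2}\ell^{3/2}/n\big).
\end{aligned}
$$

The next result is proved in Appendix A.

**Proposition 3.3.** *If $\kappa^{\gamma_j}\ell^3/n\to0$ and $\sigma_j\ge s$ for a fixed $s>0$, then $\hat\sigma_j/\sigma_j\to1$ in probability.*

### 3.3 Proofs for weak limits

*Proof of Theorem 3.2.* We work on the event of Theorem 3.1, where $\|h\|_\infty\le1/2$ for large $n$. Two elementary facts will be used. First, $\mathbb E\nu_n=\pi$. Second, if $\Xi(x,y)$ has mean zero in each variable separately, then
$$
\mathbb E\Big(\int\Xi\,d(P_n\otimes Q_n)\Big)^2=n^{-2}\int\Xi^2\,d(P\otimes Q). \tag{3.5}
$$

*The cost.* Since $\int e^hd\nu_n=1$,
$$
\frac{\hat T_1-T_1-\Lambda_1}\epsilon=\int he^h\,d\nu_n=\int(he^h-e^h+1)\,d\nu_n-\int(\xi-1)\,d(P_n\otimes Q_n).
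$$
The first term on the right lies in $[0,\|h\|^2]$. The second is $O_p(\sqrt\kappa/n)$ by (3.5), because $\int\xi\,d\pi\le\kappa\int b\,dQ=\kappa$.

*The plan.* By the definition of $r$,
$$
\hat T_2-T_2-\Lambda_2=\int re^h\,d\nu_n=\int r\,d\nu_n+\int rh\,d\nu_n+O(\|rh\|\,\|h\|). \tag{3.6}
$$
Both $a$ and $b$ have mean one and are at most $\kappa$, so their $L^2$ norms are at most $\sqrt\kappa$. Lemma 2.1 and the Cauchy–Schwarz inequality give
$$
\int r^2(a\oplus b)\,d\pi\le C(1+\sigma_2)\sqrt\kappa .
$$
Using $\xi\le\kappa b$ in (3.5), the first term of (3.6) is therefore $O_p((1+\sqrt{\sigma_2})\kappa^{3/4}/n)$.

By (2.3), the second term equals $\int\varphi D_1r\,dP_n+\int\psi D_2r\,dQ_n$. By (3.4), its absolute value is at most $N(r)\|h\|$. Moreover,
$$
\|rh\|^2\le\|r\|_{L^4(\nu_n)}^2\,\|h\|_\infty\,\|h\| .
$$
Together with (3.1) and Theorem 3.1, this yields
$$
N(r)+\|rh\|=O_p\big((1+\sqrt{\sigma_2})\,\kappa^{3/4}\ell^{3/4}/\sqrt n\big). \tag{3.7}
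$$
Multiplying by $\|h\|=O_p(\sqrt{\kappa/n})$ proves the claim.

*The conditional expectation.* Normalizing the empirical density at $x_0$ gives
$$
\hat T_3-T_3=\frac1{Z_0}\int\zeta e^\psi dQ_n,\qquad Z_0:=\int\xi(x_0,\cdot)e^\psi dQ_n=1+O_p(\delta). \tag{3.8}
$$
The last estimate uses (3.2) and $\int\xi(x_0,\cdot)^2dQ\le\kappa^2$. Insert the identity
$$
e^h=e^\psi+(1-e^{-\varphi})+(1-e^{-\varphi})(e^h-1)
$$
into $\Lambda_3=\int Ue^hd\nu_n$. By (2.3),
$$
\begin{aligned}
\Lambda_3-\int\zeta e^\psi dQ_n={}&\int D_2U\,dQ_n+\int(e^\psi-1)D_2U\,dQ_n\\
&+\int(1-e^{-\varphi})D_1U\,dP_n+\int U(1-e^{-\varphi})(e^h-1)\,d\nu_n .
\end{aligned}
$$
Note that $\int U^2d\pi\le2\sigma_3^2$. The first term is $O_p(\sigma_3\kappa/n)$ by (3.5) with $\Xi=U\xi-\zeta$. The next two are bounded by $CN(U)\|h\|$, and $N(U)=O_p(\sigma_3\kappa/\sqrt n)$ by (3.1). The last is bounded by $C\delta\|U\|\,\|h\|$.

All four terms are thus $O_p(\sigma_3\kappa^{3/2}\ell^{3/2}/n)$. Since $\Lambda_3=O_p(\sigma_3/\sqrt n)$, division by $Z_0$ adds an error of at most this order. ∎

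*Proof of Theorem 1.1, Assertion 1, and of the positive part of Theorem 1.2, Assertion 2.* Take any sequence of models with $\sigma_j\ge s$. If $\gamma>\gamma_j$, then $\kappa^{\gamma_j}\ell^3/n\to0$, and Theorem 3.2 gives $\hat T_j-T_j=\Lambda_j+o_p(\sigma_j/\sqrt n)$. The Berry–Esseen theorem gives
$$
d_{\mathrm K}\big(\sqrt n\Lambda_j/\sigma_j,\mathcal N(0,1)\big)\le C\,\frac{\|u\|_\infty+\|v\|_\infty}{\sigma_j\sqrt n}.
$$
This tends to zero by (2.4), where for $j=3$ we use $\xi\le\kappa^2=o(\sqrt n)$. Slutsky's lemma and Proposition 3.3 finish the proof of Assertion 1.

For $j=3$ the remainder is already negligible when $\gamma>3$. If also $\sup_y\xi(x_0,y)\le n^{1/3}$, the Berry–Esseen bound again tends to zero. ∎

## 4. Lower Bounds

This section proves the remaining assertions of Theorems 1.1 and 1.2. All spaces are finite. By the implicit function theorem, the potentials then depend smoothly on the marginals as long as the supports are fixed.

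For two distinguished points $A,B\in\Omega$ and $0\le\vartheta\le1$, put
$$
Q_\vartheta=Q+\vartheta n^{-1/2}(\mathbf 1_B-\mathbf 1_A),\qquad t_n(\vartheta)=\sqrt n\,\big(T_j(P,Q_\vartheta)-T_j(P,Q)\big).
$$

**Lemma 4.1.** *Let $j\in\{2,3\}$. Consider finite models with $Q(A),Q(B)\ge1/3$ and $s\le\sigma_j\le C$, and suppose $t_n(1)\to\infty$. Then no estimator is uniformly Gaussian on the class of those $(P,Q_\vartheta)$ for which $\sigma_j\ge s$.*

*Proof.* The logarithmic derivative of the plan in $\vartheta$ is an additive function $p\oplus q$. The signed measure $(p\oplus q)\pi$ has marginals $0$ and $n^{-1/2}(\mathbf 1_B-\mathbf 1_A)$. The derivative of $T_2$ is $\int\eta\,(p\oplus q)\,d\pi$, and that of $T_3$ is $\int\zeta q\,dQ_\vartheta$. By (2.3), in either case it equals $\int U(p\oplus q)\,d\pi$. Hence
$$
t_n'(\vartheta)=v_\vartheta(B)-v_\vartheta(A)\le C\sigma_j(P,Q_\vartheta).
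$$

Apply the mean value theorem between $1$ and the last point where $t_n=t_n(1)/2$. This gives $\vartheta_n$ at which both $t_n$ and $t_n'$ are at least $t_n(1)/2$. In particular, $(P,Q_{\vartheta_n})$ eventually belongs to the class.

Suppose $\tilde T_n$ is uniformly Gaussian. Then $\sqrt n(\tilde T_n-T_j(P,Q))$ is tight under $(P,Q)$. The likelihood ratio of the samples under $(P,Q_{\vartheta_n})$ has second moment at most $(1+6/n)^n$, so tightness also holds under this alternative. There, $\tilde T_n<T_j(P,Q_{\vartheta_n})$ with probability tending to one, which contradicts (1.1). ∎

### 4.1 Entropic optimal transport cost

Let $\gamma<2$ and $\mu=1-\gamma/2$. Take $\Omega=\{0,1\}$, $c=\mathbf 1\{x\ne y\}$ and
$$
P(0)=Q(1)=\tfrac12+\vartheta/\sqrt n,\qquad\vartheta\in\mathbb R .
$$
Denote the entropic cost by $S(\vartheta)$. It is an even function. The plan satisfies
$$
\pi_{01}-\pi_{10}=2\vartheta/\sqrt n,\qquad\pi_{01}\pi_{10}=\kappa^{-2}\pi_{00}\pi_{11}.
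$$
Fix $\vartheta>0$. Since $n/\kappa^2\to0$, we get $\pi_{01}\sim2\vartheta/\sqrt n$ and $\pi_{00},\pi_{11}\to1/2$. Therefore
$$
f(0)-f(1)=1+\epsilon\log\frac{\pi_{01}P(1)}{\pi_{11}P(0)}\longrightarrow\mu,
$$
and likewise $g(1)-g(0)\to\mu$. Thus $\sigma_1^2\to\mu^2/2$ for each $\vartheta\ne0$.

The derivative of $\sqrt nS$ is $f(0)-f(1)+g(1)-g(0)$, which is bounded by $2$ in absolute value. Dominated convergence gives $\sqrt n(S(\vartheta)-S(0))\to2\mu|\vartheta|$.

Take $s=\mu/2$ and suppose that $\tilde T_n$ is uniformly Gaussian. Then $V_n=\sqrt n(\tilde T_n-S(0))$ converges to $\mathcal N(2\mu|\vartheta|,\mu^2/2)$ under every $\vartheta\ne0$. Under $\vartheta=0$, the log-likelihood ratios are $\vartheta\Delta_n-4\vartheta^2+o_p(1)$ with $\Delta_n\xrightarrow{w}\mathcal N(0,8)$. By contiguity, $(V_n,\Delta_n)$ has a subsequential limit $(V,\Delta)$ under $\vartheta=0$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives
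$$
\mathbb E\,e^{iV+\vartheta\Delta-4\vartheta^2}=e^{2i\mu|\vartheta|-\mu^2/4},\qquad\vartheta\ne0 .
$$
Both sides are continuous at $\vartheta=0$, but only the left side is differentiable there. This contradiction proves Theorem 1.1, Assertion 2, for $j=1$.

### 4.2 Expectation under the entropic optimal transport plan

The example has two heavy points that exchange little mass, so that their potentials fluctuate strongly. Many light paths are attached to one of them. Along each path a bounded test function builds up a large influence function. Weak links from the paths to the other heavy point turn this into curvature.

**The model.** Let $L$ be even, let $J$ be an integer, and put $K=JL$. Assume
$$
L\to\infty,\qquad L/J\to0,\qquad LK^4/n\to0,\qquad K^2\le\kappa . \tag{4.1}
$$
Let $\Omega$ consist of $A$, $B$ and the $K$ path points $z_{m,i}$, where $1\le m\le J$ and $1\le i\le L$. Put $z_{m,0}=A$. Define a symmetric matrix $W$ by the following table.

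| Pair | Weight $W$ | Type |
|---|---|---|
| $(A,A)$ and $(B,B)$ | $1$ | strong |
| $(z_{m,i-1},z_{m,i})$, $1\le i\le L$ | $K^{-2}$ | strong |
| $(A,B)$ | $K^{-2}$ | weak |
| $(A,z_{m,i})$, $i\ge2$ | $K^{-3}$ | weak |
| $(B,z_{m,i})$, $i\ge1$ | $2K^{-3}$ for odd $i$, $K^{-3}$ for even $i$ | weak |
| all other pairs of path points, equal or not | $K^{-4}$ | weak |

Let $\alpha=1$ on $\{A,B\}$ and $\alpha=1/K$ elsewhere. The kernel $k(x,y)=W(x,y)/(\alpha(x)\alpha(y))$ takes values in $[K^{-2},1]$, so $c=-\epsilon\log k$ takes values in $[0,1]$.

The total weight is $|W|=2+O(1/K)$. By Section 2, $\pi=W/|W|$ is the entropic plan between its own marginals $P=Q$. These give mass $1/2+o(1)$ to each of $A,B$, and mass of order $K^{-2}$ to each path point. The weak pairs in the row of a path point have total weight at most $4K^{-3}$. All weak pairs together have weight $O(K^{-2})$.

**The test function.** Put $u_0(A)=u_0(B)=0$ and $u_0(z_{m,i})=(-1)^ii$. We construct a symmetric function $r_0$ with
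$$
\sum_yr_0(x,y)W(x,y)=0\qquad\text{for every }x. \tag{4.2}
$$
On weak pairs, let $r_0=-u_0\oplus u_0$, so that $|r_0|\le2L$. These pairs contribute at most $8LK^{-3}$ in absolute value to the row of a path point.

Starting at the free end of each path, (4.2) at $z_{m,i}$ determines $r_0(z_{m,i-1},z_{m,i})$. These values are bounded by $8L^2/K=8L/J$. Finally, (4.2) at $A$ and $B$ determines $r_0(A,A)$ and $r_0(B,B)$, both of size $O(L/K^2)$. Thus $r_0=o(1)$ uniformly on strong pairs.

Since $|u_0\oplus u_0|\le1$ on strong pairs, the function
$$
\eta=\tfrac14\big(r_0+(u_0+\mathbf 1_A)\oplus(u_0+\mathbf 1_A)\big)
$$
satisfies $|\eta|\le1$ for large $n$. By (4.2), its residual in (2.3) is $r=r_0/4$, and $u=v$ is the centered version of $(u_0+\mathbf 1_A)/4$. As $\int u_0^2\,dP=O(L^2/K)\to0$, we obtain $\sigma_2^2\to1/32$.

**Proposition 4.2.** *Assume (4.1). Let $P',Q'$ be any sequences of probability measures on $\Omega$ with*
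$$
d^2:=\sum_z\frac{(P'(z)-P(z))^2+(Q'(z)-Q(z))^2}{\alpha(z)}=O(1/n).
$$
*Then their entropic plan $\pi'$ satisfies*
$$
\int r_0\,d\pi'=\frac{LK^2}{50}\Big[\big(Q'(B)-P'(B)\big)^2+o(1/n)\Big].
$$

*Proof.* At path points the marginals change by $O((Kn)^{-1/2})=o(K^{-2})$, so $P',Q'$ have full support. Hence $\pi'=e^H\pi$ with $H=\Phi\oplus\Psi$. Normalize by $\sum\alpha\Phi=0$, and write $\|\cdot\|$ for the norm of $L^2(\pi)$.

*Step 1: Size of $H$.* Let $E_m$ be the sum of $H^2$ over the edges of the $m$-th path, taken in both orientations. Then
$$
\sum_mE_m\le CK^2\|H\|^2,\qquad H(A,A)^2+H(B,B)^2\le C\|H\|^2 .
$$
For $z$ on the $m$-th path, $\Phi(z)-\Phi(A)$ is an alternating sum of at most $L$ edge values of $H$, possibly followed by $H(A,A)$. The same holds for $\Psi$. Therefore
$$
(\Phi(z)-\Phi(A))^2+(\Psi(z)-\Psi(A))^2\le C\big(LE_m+H(A,A)^2\big). \tag{4.3}
$$
Since $|H|\le CK\|H\|$ on $\{A,B\}^2$, it follows that $\|H\|_\infty\le CK\sqrt L\,\|H\|$.

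From $W\ge K^{-2}\alpha\otimes\alpha$ and $\sum\alpha=3$ we get $\sum\alpha(\Phi^2+\Psi^2)\le CK^2\|H\|^2$. The inequality $x(e^x-1)\ge x^2/(1+|x|)$ now gives
$$
\frac{\|H\|^2}{1+\|H\|_\infty}\le\int H\,d(\pi'-\pi)=\int\Phi\,d(P'-P)+\int\Psi\,d(Q'-Q)\le CKd\,\|H\| .
$$
Thus $\|H\|\le CKd\,(1+K\sqrt L\|H\|)$. By (4.1), $K^2\sqrt L\,d\to0$, and so
$$
\|H\|=O(K/\sqrt n),\qquad\|H\|_\infty=o(1). \tag{4.4}
$$

*Step 2: Reduction to one variable.* Let $t=H(A,B)$ and $H^\circ(x,y)=t(\mathbf 1_B(y)-\mathbf 1_B(x))$. Additivity gives $H(B,A)=-t+H(A,A)+H(B,B)$. On each weak pair, $H-H^\circ$ is therefore a sum of at most two differences as in (4.3) and at most two of the values $H(A,A),H(B,B)$. Summing with the weak weights yields
$$
\sum_{\text{weak}}\pi\,(H-H^\circ)^2\le C\Big(\frac{L^2}{K^3}\sum_mE_m+\frac{\|H\|^2}{K^2}\Big)\le C\Big(\frac{L^2}K+\frac1{K^2}\Big)\|H\|^2=o(K^2/n). \tag{4.5}
$$

*Step 3: The value of $t$.* By symmetry of $\pi$,
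$$
Q'(B)-P'(B)=\sum_{z\ne B}\pi(z,B)\big(e^{H(z,B)}-e^{H(B,z)}\big),\qquad\sum_{z\ne B}\pi(z,B)\sim\frac5{4K^2}.
$$
By (4.4), (4.5) and the Cauchy–Schwarz inequality, replacing $e^H$ by $1+H^\circ$ causes an error $o(n^{-1/2})$. Hence
$$
t=\tfrac25K^2\big(Q'(B)-P'(B)+o(n^{-1/2})\big). \tag{4.6}
$$

*Step 4: The quadratic term.* By (4.2), $\int r_0\,d\pi'=\int r_0(e^H-1-H)\,d\pi$. Recall that $|r_0|\le2L$ everywhere and $r_0=o(1)$ on strong pairs. By (4.4) and (4.5), we may replace $e^H-1-H$ by $H^2/2$, discard the strong pairs, and then replace $H$ by $H^\circ$. The total error is $o(LK^2/n)$. What remains is
$$
t^2\sum_{z\ne B}r_0(z,B)\pi(z,B)=\frac{t^2J}{|W|K^3}\Big(2\sum_{i\le L\text{ odd}}i-\sum_{i\le L\text{ even}}i\Big)=\frac{t^2(L-2)}{4|W|K^2}.
$$
Substituting (4.6) and $|W|\to2$ proves the proposition. ∎

*Proof of Theorem 1.1, Assertion 2, for $j=2$.* Assume $\kappa^{5/2}/n\to\infty$, so that $\omega:=\min(\ell,\kappa n^{-2/5})\to\infty$. Choose
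$$
L\sim n^{1/10},\qquad J\sim\omega^{1/4}n^{1/10}.
$$
Then (4.1) holds and $LK^2/\sqrt n\to\infty$. Proposition 4.2, applied to $(P,Q_1)$, gives
$$
t_n(1)=-\frac14+(1+o(1))\frac{LK^2}{200\sqrt n}\longrightarrow\infty .
$$
Lemma 4.1 applies with $s=1/6$. ∎

*Proof of Theorem 1.2, Assertion 1.* With the same $\omega$ and a constant $\mu>0$, choose
$$
L\sim\omega^{-1/2}n^{1/10},\qquad J\sim\mu^{1/2}\omega^{3/4}n^{1/10}.
$$
Again (4.1) holds, and now $LK^2/\sqrt n\to\mu$. For $(P',Q')=(P_n,Q_n)$ we have $n\,\mathbb Ed^2\le2\sum_zP(z)/\alpha(z)\le C$. Proposition 4.2 holds uniformly when $nd^2$ is bounded by a fixed constant, so it applies in probability. Since $\int u_0^2\,dP\to0$,
$$
\sqrt n(\hat T_2-T_2)=\frac{\sqrt n}4\big(P_n(A)+Q_n(A)-2P(A)\big)+\frac\mu{200}\,n\big(Q_n(B)-P_n(B)\big)^2+o_p(1).
$$
The sum and the difference appearing here are uncorrelated because $P=Q$. By the bivariate central limit theorem, the right side converges to $G_1/\sqrt{32}+\mu G_2^2/400$. Take $\mu=400\lambda/\sqrt{32}$. ∎

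### 4.3 Conditional expectation under the entropic optimal transport plan

In both examples below, $x_0$ lies outside the support of $P$. The theorem of González-Sanz and Hundrieser covers such points.

*Proof of Theorem 1.1, Assertion 2, for $j=3$.* Assume $\kappa^4/n\to\infty$. Take $\Omega=\{0,1\}$, $c=\mathbf 1\{x\ne y\}$, $P(0)=1$, $Q(1)=q$, $x_0=1$ and $\eta=\mathbf 1\{y=1\}$. Then $\xi(0,\cdot)=1$, which forces $\xi(1,1)/\xi(1,0)=\kappa^2$. Also $u(0)=0$ and $v=\zeta$. Hence
$$
T_3=\frac{\kappa^2q}{1-q+\kappa^2q},\qquad\sigma_3^2=\frac{T_3^2(1-T_3)^2}{q(1-q)} .
$$
For $q=\kappa^{-4}$ and $q=4\kappa^{-4}$ the variances tend to $1$ and $4$. In both cases $\sqrt n\,T_3\to0$, and all observations equal $0$ with probability tending to one. A uniformly Gaussian estimator for $s=1/2$ would therefore make $\sqrt n\,\tilde T_n$ converge both to $\mathcal N(0,1)$ and to $\mathcal N(0,4)$. ∎

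*Proof of the negative part of Theorem 1.2, Assertion 2.* Let $\gamma<3$ and $K=\min(\kappa,n^{2/5})$, so that $K^3/n\to\infty$ and $K^2/n\to0$. Take $\Omega=\{A,B,1,2,3\}$ and $x_0=1$. Define the kernel and the test function by the table below, with $k=1$ and $\eta=0$ elsewhere.

| $y$ | $A$ | $B$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $k(A,y)$ | $1$ | $1/K$ | $1/K$ | $2/K$ | $3/K$ |
| $k(B,y)$ | $1/K$ | $1$ | $3/K$ | $2/K$ | $1/K$ |
| $k(x_0,y)$ | $1$ | $1/K$ | $K^{-1/2}$ | $K^{-1/2}$ | $K^{-1/2}$ |
| $\eta(x_0,y)$ | $0$ | $0$ | $1/2$ | $-1$ | $1/2$ |

Let $\pi$ be proportional to $k$ on $\{A,B\}\times\Omega$, with marginals $P,Q$. Then $Q(A),Q(B)\to1/2$ and $Q(1)=Q(2)=Q(3)\sim2/K$. The conditional law at $x_0$ is proportional to $k(x_0,\cdot)$, so $T_3=0$.

The last row of the table is orthogonal to the first two. Hence (2.3) is solved by $v=\zeta$ and $u=0$ on $\{A,B\}$, and $\sigma_3^2\to3/4$.

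The plan for $(P,Q_\vartheta)$ has rows $(1+z)k(A,y)\beta(y)$ and $(1-z)k(B,y)\beta(y)$, where
$$
\beta(y)=\frac{Q_\vartheta(y)}{(1+z)k(A,y)+(1-z)k(B,y)} .
$$
The parameter $z\in(-1,1)$ is fixed by requiring the first row to sum to $P(A)$. This sum is increasing in $z$, with derivative of exact order $1/K$ on $|z|\le1/2$. At $z=0$ it equals $P(A)-\vartheta n^{-1/2}(K-1)/(K+1)$. Consequently $z$ is of exact order $\vartheta K/\sqrt n=o(1)$.

The conditional law at $x_0$ is now proportional to $k(x_0,\cdot)\beta$. Up to a common factor, $\beta(A)$ and $\beta(B)$ are $1+o(1)$, and $\beta(i)=(1+(i-2)z/2)^{-1}$. Thus $\sup_y\xi(x_0,y)=O(\sqrt K)=o(n^{1/3})$ uniformly in $\vartheta$, and
$$
T_3(P,Q_\vartheta)=(1+o(1))\,K^{-1/2}z^2/4 .
$$
So $t_n(1)$ is of order $K^{3/2}/\sqrt n\to\infty$, and Lemma 4.1 applies. ∎

## 5. Proof of the Bounds for Empirical Potentials

We prove Theorem 3.1 in four steps. The first controls the marginals of $\nu_n$. The second bounds the flow across each level set of the potentials, and the third iterates this bound. The fourth gives the $L^2$ estimates. Put $\theta=\sqrt{\ell/n}$, so that $\kappa\theta\ell=\delta\to0$.

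### Step 1 – Concentration of the marginals

Let $\rho(x)=\int\xi(x,\cdot)\,dQ_n$ and $\rho'(y)=\int\xi(\cdot,y)\,dP_n$. For fixed $x$, the function $\xi(x,\cdot)$ has mean one and takes values in $[0,\kappa a(x)]$. Let $V\le\kappa^2$ and $\hat V$ be its second moments under $Q$ and $Q_n$. Apply Bernstein's inequality to this function and to its square. With probability at least $1-3n^{-2}$,
$$
|1-\rho(x)|\le C\theta\sqrt V+C\theta^2\kappa a(x),\qquad V\le2\hat V+C\theta^2\kappa^2a(x)^2 .
$$
The samples are independent, so we may take a union bound over the sample points. With probability tending to one, every sample point $x$ satisfies
$$
\rho(x)\le2,\qquad|1-\rho(x)|\le C_0\theta\Big[\Big(\int\xi(x,\cdot)^2dQ_n\Big)^{1/2}+a(x)\Big], \tag{5.1}
$$
and the symmetric bounds hold for $\rho'$.

The total masses of $\alpha_n$ and $\beta_n$ have mean one and variance at most $\kappa/n$. We may thus also assume that they lie in $[1/2,2]$. The rest of the proof is deterministic on this event.

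### Step 2 – Flow across a level set

Put $w=-\psi$, so that $h(x,y)=\varphi(x)-w(y)$. For $t\in\mathbb R$, define
$$
I=\{\varphi>t\},\qquad I'=\{w>t\},\qquad\Gamma_t=(I\times I'^c)\cup(I^c\times I'),\qquad M(t)=\alpha_n(I)+\beta_n(I').
$$
The marginals of $(e^h-1)\nu_n$ are $(1-\rho)P_n$ and $(1-\rho')Q_n$. Subtract its mass on $\Omega\times I'$ from its mass on $I\times\Omega$. Since $h>0$ on $I\times I'^c$ and $h<0$ on $I^c\times I'$, this gives
$$
\mathcal F:=\int_{\Gamma_t}|e^h-1|\,d\nu_n\le\int_I|1-\rho|\,dP_n+\int_{I'}|1-\rho'|\,dQ_n . \tag{5.2}
$$

Let $\tau=4C_0\kappa\theta$, which is at most one for large $n$. For $x\in I$, put $m(x)=\int_{\{w\le t-\tau\}}\xi(x,\cdot)\,dQ_n$. Use $\xi\le\kappa a$ on $\{w\le t-\tau\}$ and $\xi\le ab/Z$ on its complement. The arithmetic–geometric mean inequality yields
$$
\Big(\int\xi(x,\cdot)^2dQ_n\Big)^{1/2}\le\kappa m(x)+a(x)+Z^{-1/2}\Big(a(x)+\int_{\{w>t-\tau\}}b\,\xi(x,\cdot)\,dQ_n\Big).
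$$
Insert this in (5.1) and integrate over $I$. Since $\rho'\le2$ and $Z\le1$,
$$
\int_I|1-\rho|\,dP_n\le\frac\tau4\,\nu_n\big(I\times\{w\le t-\tau\}\big)+C\theta Z^{-1/2}M(t-\tau).
$$

The symmetric estimate for $I'$ involves the set $\{\varphi\le t-\tau\}\times I'$. These two sets are disjoint subsets of $\Gamma_t$, and $|h|\ge\tau$ on both. As $|e^h-1|\ge\frac12\min(|h|,1)$, their joint contribution to (5.2) is at most $\mathcal F/2$. Therefore $\mathcal F\le C\theta Z^{-1/2}M(t-\tau)$.

Finally, $\nu_n\ge(\kappa Z)^{-1}\alpha_n\otimes\beta_n$ by (2.2). Hence
$$
\int_{\Gamma_t}\min(|h|,1)\,d(\alpha_n\otimes\beta_n)\le C_1\kappa\theta\,M(t-\tau)\qquad\text{for all }t. \tag{5.3}
$$

### Step 3 – Iteration over the levels

Let $m_1$ be a median of $\varphi$ under $\alpha_n$, and $m_2$ a median of $w$ under $\beta_n$. Each closed half-line ending at a median carries mass at least $1/4$. If $m_1\ne m_2$, then (5.3) at $t=\min(m_1,m_2)$ and $M\le4$ give
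$$
\tfrac1{16}\min(|m_1-m_2|,1)\le4C_1\kappa\theta .
$$
Thus $|m_1-m_2|\le C\kappa\theta$ for large $n$.

Now let $t\ge\max(m_1,m_2)+8C_1\kappa\theta$. Then $\Gamma_t$ contains the disjoint sets $I\times\{w\le m_2\}$ and $\{\varphi\le m_1\}\times I'$. Their total $\alpha_n\otimes\beta_n$-mass is at least $M(t)/4$, and $|h|\ge8C_1\kappa\theta$ on them. By (5.3),
$$
M(t)\le\tfrac12M(t-\tau).
$$
Every atom of $\alpha_n$ or $\beta_n$ has mass at least $1/(n\kappa)\ge n^{-2}$. Hence $M$ vanishes after $C\ell$ steps of length $\tau$.

The same argument applies to the sets $\{\varphi<t\}$ and $\{w<t\}$, because (5.2) and the later estimates involve only absolute values. So all sample values of $\varphi$ and $w$ lie in one interval of length $C\kappa\theta\ell=C\delta$. This interval contains zero, since $\int\varphi\,d\alpha_n=0$. This proves the first bound in (3.2).

### Step 4 – Weighted $L^2$ estimates

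If $\int p\,d\alpha_n=0$, the cross term in $\int(p\oplus q)^2d(\alpha_n\otimes\beta_n)$ vanishes. Hence
$$
\int p^2d\alpha_n+\int q^2d\beta_n\le2\int(p\oplus q)^2\,d(\alpha_n\otimes\beta_n)\le2\kappa Z\,\|p\oplus q\|^2 .
$$
Inequality (3.3) follows from $a,b\ge Z$, and (3.4) follows from the Cauchy–Schwarz inequality with weights $a$ and $b$. Since $|h|\le1$ by Step 3,
$$
\tfrac12\|h\|^2\le\int h(e^h-1)\,d\nu_n=\int\varphi(1-\rho)\,dP_n+\int\psi(1-\rho')\,dQ_n\le N(1)\|h\| .
$$
This is the second bound in (3.2). By (3.1), $\mathbb EN(1)^2\le4\kappa/n$, which completes the proof. ∎

## Appendix A. Omitted proof of Section 3

*Proof of Proposition 3.3.* Let $\tilde\sigma^2=\operatorname{Var}_{P_n}(u)+\operatorname{Var}_{Q_n}(v)$. By (2.4), $\|u\|_\infty+\|v\|_\infty=o(\sigma_j\sqrt n)$. Chebyshev's inequality then gives $\tilde\sigma/\sigma_j\to1$ in probability. It remains to compare $\hat\sigma_j$ with $\tilde\sigma$. For $j=1$, (3.2) gives $|\hat\sigma_1-\tilde\sigma|\le C\delta$.

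For $j=2,3$, let $\hat U$ be the empirical version of $U$. If $R$ differs from $\hat U-U$ by a constant, the triangle inequality and (3.3) give
$$
|\hat\sigma_j-\tilde\sigma|^2\le2\kappa\|R\|^2 . \tag{A.1}
$$

For $j=2$, take $R=\hat T_2+\hat U-T_2-U$. By the empirical version of (2.3), this is the $L^2(\pi_n)$-projection of $r$ onto the additive functions. Using (2.3) and (3.4),
$$
\tfrac12\|R\|^2\le\int R^2d\pi_n=\int rRe^h\,d\nu_n\le\big(N(r)+2\|rh\|\big)\|R\| .
$$
By (3.7), the right side of (A.1) is $O_p((1+\sigma_2)\kappa^{5/2}\ell^{3/2}/n)=o_p(\sigma_2^2)$.

For $j=3$, the empirical version of $\zeta$ is
$$
\hat\zeta=\big(\zeta-(\hat T_3-T_3)\xi(x_0,\cdot)\big)e^\psi/Z_0 .
$$
We have $\|\zeta\|_{L^2(Q)}\le\sqrt2\sigma_3$ by (2.3), and $\|\xi(x_0,\cdot)\|_{L^2(Q)}\le\kappa$. Theorem 3.2 gives $\hat T_3-T_3=O_p(\sigma_3/\sqrt n)$. With (3.2) and (3.8), it follows that $\|\hat\zeta-\zeta\|_{L^2(Q_n)}=O_p(\sigma_3\delta)$.

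Write $R=\hat U-U=p\oplus q$ with $\int p\,d\alpha_n=0$. The population and empirical versions of (2.3) give
$$
\int R^2d\pi_n=\int(\hat\zeta-\zeta)q\,dQ_n-\int p\,D_1U\,dP_n-\int q\,D_2U\,dQ_n-\int UR(e^h-1)\,d\nu_n .
$$
By Theorem 3.1,
$$
\tfrac12\|R\|\le\sqrt{2\kappa}\,\|\hat\zeta-\zeta\|_{L^2(Q_n)}+N(U)+C\delta\|U\|=O_p(\sigma_3\sqrt\kappa\,\delta).
$$
The right side of (A.1) is therefore $O_p(\sigma_3^2\kappa^4\ell^3/n)=o_p(\sigma_3^2)$. ∎

## References

- Arenas-Velilla, S., Munk, A. and Rodríguez, L.-A. (2026). Distributional convergence of empirical entropic optimal transport and statistical applications. arXiv:2604.12940.
- Belomestny, D. (2026). Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152.
- Bigot, J., Cazelles, E. and Papadakis, N. (2019). Central limit theorems for entropy-regularized optimal transport on finite spaces and statistical applications. *Electron. J. Stat.* 13.
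- Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. *Adv. Neural Inf. Process. Syst.* 26.
- del Barrio, E., González-Sanz, A., Loubes, J.-M. and Niles-Weed, J. (2023). An improved central limit theorem and fast convergence rates for entropic transportation costs. *SIAM J. Math. Data Sci.* 5.
- Duan, D., Lyu, H. and Powell, W. (2026). Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.
- Goldfeld, Z., Kato, K., Rioux, G. and Sadhu, R. (2024). Limit theorems for entropic optimal transport maps and Sinkhorn divergence. *Electron. J. Stat.* 18.
- González-Sanz, A. and Hundrieser, S. (2023). Weak limits for empirical entropic optimal transport: Beyond smooth costs. arXiv:2305.09745.
- González-Sanz, A., Loubes, J.-M. and Niles-Weed, J. (2022). Weak limits of entropy regularized optimal transport; potentials, plans and divergences. arXiv:2207.07427.
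- González-Sanz, A., Nutz, M. and Stromme, A. J. (2026). Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.
- Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.
- Klatt, M., Tameling, C. and Munk, A. (2020). Empirical regularized optimal transport: Statistical theory and applications. *SIAM J. Math. Data Sci.* 2.
- Landa, B. (2022). Scaling positive random matrices: Concentration and asymptotic convergence. *Electron. Commun. Probab.* 27.
- Leung, P. K., Okada, R. and Wong, S. L.-H. (2026). Minimax estimation in entropic optimal transport. arXiv:2612.36049.
- Mordant, G. (2024). The entropic optimal (self-)transport problem: Limit distributions for decreasing regularization with application to score function estimation. Preprint.
- Nutz, M. (2021). *Introduction to Entropic Optimal Transport.* Lecture notes, Columbia University.
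- Rigollet, P. and Stromme, A. J. (2025). On the sample complexity of entropic optimal transport. *Ann. Statist.* 53.
- Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B* 80.
- Stampacchia, G. (1965). Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15.
- Stromme, A. J. (2023). Minimum intrinsic dimension scaling for entropic optimal transport. Preprint.
- van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
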